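\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[inline]{enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[margin=1.2in]{geometry}
\setlist[enumerate]{label=(\roman*.)}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\overline{\lambda}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Random Knapsack Games: Exponential for ZERO Regrets, Quasi-Polynomial via Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Random Knapsack Games}
\institute{}
\maketitle

\begin{abstract}
Random Knapsack Games are a standard benchmark for algorithms that optimize over pure Nash equilibria. We ask whether these instances are hard in themselves, or only for the cutting planes used to solve them. We consider a fixed number of players and $m$ items with independent uniform coefficients. When interactions are nonnegative, we prove that with high probability the \emph{ZERO Regrets} algorithm needs $e^{\Omega(m)}$ inequalities, however they are chosen, even to bound the best equilibrium welfare within some constant factor larger than one. Nevertheless, with high probability the equilibria have an exact mixed-integer formulation of polynomial size, and the best one can be computed in time $m^{O(\log m)}$. We also determine when equilibria exist. They are exponentially many under nonnegative interactions. Under interactions symmetric about zero there are none with three or more players, while with two players they appear when the capacity passes $37/48$ of the expected total weight.
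\end{abstract}

\section{Introduction}
When several agents allocate indivisible resources, the value of a choice to one agent often depends on what the others choose. Integer Programming Games (\emph{IPG}s) model such situations by giving each player an integer program whose objective involves the variables of its opponents. A planner who wants to recommend a stable outcome then looks for a Pure Nash Equilibrium (\emph{PNE}) of maximum social welfare. The \emph{ZERO Regrets} algorithm of Dragotto and Scatamacchia \cite{DS} maximizes the welfare over all strategy profiles and, as long as the maximizer is not a PNE, adds violated inequalities
\begin{equation}
u^i(y,x^{-i})\le u^i(x),
\label{eq:dev}
\end{equation}
where $u^i$ is the payoff of player $i$ and $y$ is one of its feasible strategies. We call these \emph{deviation inequalities}. They are the general class of \emph{equilibrium inequalities} in \cite{DS}.

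The first test case in \cite{DS} is the Knapsack Game (\emph{KPG}), for which deciding whether a PNE exists is $\Sigma^p_2$-complete. The test instances are random, and most of those with three players and $100$ items reach the time limit. Yet random knapsack problems with a single decision maker are easy, and a worst-case reduction says nothing about random instances. This leads to our question: \emph{does the difficulty come from the games or from the inequalities?} We study it in the following model.

\begin{definition}[Random KPG]
\label{def:game}
Fix $n\ge2$, $a\in[0,1]$ and $\beta\in(0,1)$, and let $b=\beta m/2$. Each player $i=1,\dots,n$ solves
\[
\max_{x^i}\Big\{u^i(x)=\sum_{j=1}^m\Big(p^i_j+\sum_{k\ne i}C^i_{k,j}x^k_j\Big)x^i_j\;:\;\sum_{j=1}^m w^i_jx^i_j\le b,\ x^i\in\{0,1\}^m\Big\}.
\]
All coefficients are independent. The profits $p^i_j$ and weights $w^i_j$ are uniform in $[0,1]$, and the interactions $C^i_{k,j}$ are uniform in $[-a,1]$.
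\end{definition}

\noindent The cases $a=0$ and $a=1$ are distributions \emph{B} and \emph{C} of \cite{DS}, with two changes that are customary in probabilistic analysis: the coefficients are continuous, and the capacity $\beta\sum_jw^i_j$ is replaced by its expectation.

\paragraph{Literature.}
K\"oppe et al.\ \cite{KRQ} introduced IPGs, and Carvalho et al.\ \cite{CLP} computed mixed equilibria of KPGs. Lee et al.\ \cite{LHCB} combine \emph{ZERO Regrets} with best-response dynamics. They readily find equilibria under distribution \emph{B}, for which no potential function is known. Under distribution \emph{C}, existence remains undecided for $24$ of their $27$ instances. Hao et al.\ \cite{HLHM} extend \emph{ZERO Regrets} to shared constraints through conditional inequalities, and Koirala et al.\ \cite{KKL} replace equilibrium by local optimality. We know of no average-case analysis of these methods. The theory of random normal-form games \cite{ACSZ,QS} assumes independent payoffs across profiles, and so does not apply.

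For one player, Lueker \cite{L82} proved that the expected integrality gap of a random knapsack problem is $O(\log^2m/m)$. Goldberg and Marchetti-Spaccamela \cite{GM} turned such a bound into an algorithm by enumerating sets of small reduced cost. These ideas extend to several constraints and to branch-and-bound \cite{DF,DDM,BDM}. Beier and V\"ocking \cite{BV} showed that rounding random coefficients rarely changes an optimum. We borrow from all these arguments, but two obstacles are specific to games. The profits a player faces depend on an equilibrium, which in turn depends on the whole instance. Moreover, that equilibrium must be selected among exponentially many. Our lower bound is in the tradition of Chv\'atal \cite{Ch}, who used random instances to defeat a class of knapsack algorithms.

\paragraph{Contributions.}
We show that the exponential difficulty comes from the inequalities. Each statement below holds with probability tending to one as $m\to\infty$.
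\begin{enumerate}
\item We determine when PNEs exist (Theorem~\ref{thm:exist}). If $a=0$, there are $e^{\Omega(m)}$ of them, and one can be found in polynomial time. If $a>0$, there is none for $n\ge3$, and there is an explicit capacity threshold for $n=2$.
\item For $a=0$, any $e^{cm}$ deviation inequalities leave a profile whose welfare exceeds that of the best PNE by $cm$, for a constant $c>0$ (Theorem~\ref{thm:lower}). This remains true after adding all the problem-specific inequalities of \cite{DS}.
\item For every $a$, polynomially many inequalities of two other kinds describe the PNEs exactly (Theorem~\ref{thm:compact}), and a best or worst PNE can be computed in time $m^{O(\log m)}$ (Theorem~\ref{thm:alg}).
\end{enumerate}

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:prices} attaches prices to equilibria and settles existence. Section~\ref{sec:lower} proves the lower bound, Section~\ref{sec:alg} gives the formulation and the algorithm, and Section~\ref{sec:end} concludes. Two technical proofs are in the appendix.

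\section{Definitions}
\label{sec:def}
An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $m\to\infty$. We always assume that $m$ is large. Constants, including those used by algorithms, may depend on $n,a,\beta$. Running times count arithmetic operations and comparisons on real numbers.

\paragraph{States and Slacks.}
Let $x\in\{0,1\}^{n\times m}$. The \emph{state} of item $j$ is $x_j=(x^1_j,\dots,x^n_j)$. We write $\zero$, $\one$ and $e_i$ for the states in which nobody, everybody, and only player $i$ packs the item. The \emph{load} of player $i$ is $\sum_jw^i_jx^i_j$, and its \emph{slack} is $\sigma^i(x)=b-\sum_jw^i_jx^i_j$. The vector $x$ is a \emph{profile} if all slacks are nonnegative. A profile is a PNE if it satisfies \eqref{eq:dev} for all $i$ and all feasible $y$. The \emph{social welfare} is $S(x)=\sum_iu^i(x)$. In state $s$, the \emph{marginal profit} of item $j$ for player $i$ is $\pi^i_j(s)=p^i_j+\sum_{k\neq i}C^i_{k,j}s^k$. It does not depend on $s^i$, and $|\pi^i_j(s)|\le n$. We drop the index $j$ when discussing a single item.

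\paragraph{Prices.}
Given prices $\lambda\in\mathbb{R}^n_+$ for the capacities, the \emph{reduced profit}, the \emph{local regret} and the \emph{margin} are
\begin{gather*}
\rho^i_j(s,\lambda)=\pi^i_j(s)-\lambda^iw^i_j,\qquad
g^i_j(s,\lambda)=\max\{\rho^i_j(s,\lambda),0\}-s^i\rho^i_j(s,\lambda),\\
\kappa_j(\lambda)=\min_{i,s}|\rho^i_j(s,\lambda)|.
\end{gather*}
Each $\rho^i_j(s,\lambda)$ has density at most $1$, so $\kappa_j(\lambda)$ has density at most $n2^n$. A state is \emph{$\lambda$-stable} if all its local regrets vanish, and $E_j(\lambda)$ is the set of $\lambda$-stable states of item $j$. The \emph{gap} of player $i$ is
\begin{equation}
\Gamma^i(x,\lambda)=\lambda^i\sigma^i(x)+\sum_jg^i_j(x_j,\lambda)
=\lambda^ib+\sum_j\max\{\rho^i_j(x_j,\lambda),0\}-u^i(x).
\label{eq:gap}
\end{equation}
On the right, only $u^i(x)$ depends on $x^i$. Hence
\begin{equation}
u^i(y,x^{-i})-u^i(x)=\Gamma^i(x,\lambda)-\Gamma^i((y,x^{-i}),\lambda).
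\label{eq:id}
\end{equation}

\begin{lemma}
\label{lem:dev}
Let $x$ be a profile, and let $y$ be a feasible and profitable deviation of player $i$ that differs from $x^i$ on the set $D$. Then $\sum_{j\in D}\kappa_j(\lambda)\le2\Gamma^i(x,\lambda)$ for all $\lambda\ge0$.
\end{lemma}
\begin{proof}
For $j\in D$, the local regrets of $i$ before and after the deviation add up to $|\rho^i_j(x_j,\lambda)|\ge\kappa_j(\lambda)$. Both gaps are sums of nonnegative terms, and the new gap is the smaller one by \eqref{eq:id}. \qed
\end{proof}

When $a=0$, we use the \emph{monotone procedure} for supermodular games \cite{To}. Give each player a threshold, and start from a state in which every packer's marginal profit is at least its threshold, for instance $\zero$. While some non-packer's marginal profit exceeds its threshold, let it pack. Marginal profits only increase, so at the end packers are at or above their thresholds and non-packers are at or below theirs. With thresholds $\lambda^iw^i_j$, this shows $E_j(\lambda)\neq\emptyset$.

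\paragraph{Types.}
The \emph{type} of an item is the vector of its coefficients. A set of types is \emph{simple} if it is a Boolean combination of at most $N$ halfspaces. Here $N$ depends only on $n$ and is large enough for all the sets used below. Simple sets have finite VC dimension, so the Vapnik--Chervonenkis inequality \cite{VC} bounds the failure probability in the next statement by $m^{O(1)}e^{-m^{1/3}/8}$.

\begin{lemma}
\label{lem:vc}
W.h.p., for every simple set $A$, the number of items with type in $A$ is within $m^{2/3}$ of $m\Pr(A)$.
\end{lemma}

\noindent In particular, $A$ may be defined by prices that depend on the instance. We fix the constants
\[
\hi=\frac{8n}{\beta},\qquad \alpha=\frac1{8\hi},\qquad
(\lo,\gamma)=\begin{cases}\big(\frac{1-\beta}4,\ \frac{(1-\beta)\alpha}8\big)&\text{if }a=0,\\[2pt] \big(0,\ \frac a8\big)&\text{if }a>0,\end{cases}
\]
and the box $\Lambda=[\lo,\hi]^n$. For $\lambda\in\Lambda$ and $w\le2\alpha$ we have $\lambda^iw\le1/4$. If $a=0$, then $\lo\alpha=2\gamma$. Two kinds of items, both of positive probability, will appear repeatedly.

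An item is \emph{$i$-private} if $w^i\in[\alpha,2\alpha]$ and $-1/4\le\sum_kC^i_k\le\lo\alpha-\gamma$, while every $k\ne i$ has $p^k\ge1/2$, $w^k\le2\alpha$ and $C^k_l\ge1/2$ for all $l\neq k$. For $\lambda\in\Lambda$, the opponents of $i$ then have reduced profit at least $1/4$ in every state. Also $\lambda^iw^i-\sum_kC^i_k\in[\gamma,1/2]$, and $p^i$ is unrestricted. Thus there is a constant $c_0>0$ such that, for each fixed $\lambda\in\Lambda$ and interval $I\subseteq[-\gamma,\gamma]$,
\begin{equation}
\Pr\big(\text{the item is $i$-private and }\rho^i(\one,\lambda)\in I\big)=c_0|I|,
\label{eq:private}
\end{equation}
and $w^i$ is uniform in $[\alpha,2\alpha]$ conditionally on this event.

When $a=0$, an item is \emph{flexible} if $p^i\le\gamma$, $w^i\in[\alpha,2\alpha]$ and $C^i_k\ge1/2$ for all $i$ and $k\ne i$. Such an item satisfies
\begin{equation}
\rho^i(\zero,\lambda)\le-\gamma\quad\text{and}\quad\rho^i(\one,\lambda)\ge\gamma\qquad\text{for all $i$ and }\lambda\in\Lambda,
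\label{eq:flex}
\end{equation}
so both $\zero$ and $\one$ are stable.

\section{Prices and the Existence of Equilibria}
\label{sec:prices}
At fixed prices, a KPG splits into $m$ small games, one for each item. We first show that every PNE solves almost all of these games at suitable prices.

\subsection{The Prices of an Equilibrium}
Given a profile $x$, let player $i$ apply Dantzig's greedy rule \cite{Da} against $x^{-i}$. It packs the items of positive marginal profit by decreasing ratio $\pi^i_j(x_j)/w^i_j$, and stops at the first item that does not fit. Let $\lambda^i(x)$ be the ratio of that item, or $0$ if all of them fit. At these prices, the \emph{greedy strategy} has no local regret. If $\lambda^i(x)>0$, its slack is less than the weight of the item that did not fit. Its gap is therefore at most $n$ in both cases.

\begin{proposition}
\label{pro:prices}
Every PNE $x$ satisfies $\Gamma^i(x,\lambda(x))\le n$ for all $i$. It satisfies $\lambda(x)\in\Lambda$ if $a>0$, or if $a=0$ and
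\begin{equation}
\textstyle\sum_{j:\,p^i_j>2\lo}w^i_j>b+n/\lo\qquad\text{for all }i.
\label{eq:test}
\end{equation}
When $a=0$, condition \eqref{eq:test} holds w.h.p. Finally, w.h.p.\ every PNE $x$ has only $O(m^{2/3})$ items that are not $\lambda(x)$-stable.
\end{proposition}
\begin{proof}
By \eqref{eq:id}, the gap of a best response is at most that of the greedy strategy. If $\lambda^i(x)>\hi$, packing an item with $w^i_j>\beta/4$ gives a local regret above $n$. So the load is at most $\beta m/4$, and $\lambda^i(x)\sigma^i(x)\ge2nm$, a contradiction. If $a=0$ and $\lambda^i(x)<\lo$, each unpacked item with $p^i_j>2\lo$ has local regret above $\lo$. At most $n/\lo$ such items are then unpacked, and \eqref{eq:test} contradicts feasibility. The left side of \eqref{eq:test} has mean $(1+\beta)m/4$, so \eqref{eq:test} holds w.h.p.\ by the law of large numbers.

An unstable item has either a local regret above $m^{-1/3}$ or a margin of at most $m^{-1/3}$. There are at most $n^2m^{1/3}$ items of the first kind, and $O(m^{2/3})$ of the second by Lemma~\ref{lem:vc}. \qed
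\end{proof}

\subsection{Existence}
\begin{theorem}
\label{thm:exist}
The following statements hold w.h.p.
\begin{enumerate}
\item If $a=0$, there are $e^{\Omega(m)}$ PNEs, and one can be found in polynomial time.
\item If $a>0$ and $n\ge3$, there is no PNE.
\item If $a>0$ and $n=2$, let $q=\frac{a^2}{2(1+a)}$ and $\beta^*=1-q+\frac{q^2}3$. There is a PNE if $\beta>\beta^*$, and there is none if $\beta<\beta^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Proof of (i.)} We choose stable states that fill all the knapsacks almost exactly. Let $w\circ s=(w^is^i)_i$. Let $F(t)$ be the expectation of $w^is^i$ for a random item and a uniformly chosen $s\in E(t\one)$. By symmetry, it does not depend on $i$. For each $t$, the set $E(t\one)$ is almost surely locally constant, so $F$ is continuous. Moreover $F(\lo)\ge(1-\lo)/2>\beta/2$ and $F(\hi)\le n/\hi<\beta/2$. Fix $\lambda=t\one\in\Lambda$ with $F(t)=\beta/2$.

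Let $\nu$ be a unit vector. On a flexible item, the maximum of $\nu^\top(w\circ s)$ over $E(\lambda)$ exceeds its average by at least $2^{-n}|\nu^\top w|$. By compactness, there is $c>0$ such that
\begin{equation}
\E\max_{s\in E(\lambda)}\nu^\top(w\circ s)\ge\tfrac\beta2\,\nu^\top\one+2c\qquad\text{for all unit vectors }\nu.
\label{eq:support}
\end{equation}
Call the first $\lceil m^{2/3}\rceil$ items the \emph{reserve}. Give them stable states, using $\zero$ for the flexible ones, whose weights we do not reveal yet. Outside the reserve, take $\lfloor c'm\rfloor$ flexible items, for a small constant $c'>0$, and fix any \emph{pattern} of states $\zero,\one$ on them. Let $Z$ be the polytope of load vectors obtained when each remaining item takes a convex combination of its stable states. Apply the law of large numbers, outside the reserve, to \eqref{eq:support}. The convergence is uniform because the maximum is $\sqrt n$-Lipschitz in $\nu$. So w.h.p., for every pattern, the support function of $Z$ is at least $b\,\nu^\top\one+cm$. That is, $Z$ contains the ball of radius $cm$ around $b\one$.

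Let $r=\lceil8n/\alpha\rceil$. The point $\lfloor b-3\alpha r/2\rfloor\one$ lies in $Z$, even after the weights are rounded to multiples of $1/m$. Linear programming on the rounded data gives a basic representation of this point, in which at most $n$ items are fractional. Giving these any stable state yields a vector $x$ with
\[
|\sigma^i(x)-3\alpha r/2|\le n+2\le\alpha r/4\qquad\text{for all }i.
\]

W.h.p.\ the reserve contains $r$ disjoint groups of $M=\lceil\sqrt m\rceil$ flexible items. Their weight vectors are still independent and uniform in $[\alpha,2\alpha]^n$. Let $Y$ count the ways of picking one item per group so that the weight vectors add up to a point of the cube $\sigma(x)-[0,m^{-3/2}]^n$. The density of such a sum is continuous and positive on $(\alpha r,2\alpha r)^n$. Hence $\E Y=\Theta(M^rm^{-3n/2})$, which tends to infinity because $r\ge4n$. Disjoint picks are independent. There are $O(M^{2r-1})$ pairs of distinct overlapping picks. Each pick in such a pair has an item that the other lacks, so both succeed with probability $O(m^{-3n})$. Thus $\operatorname{Var}Y\le\E Y+O((\E Y)^2/M)$, and $Y>0$ with probability $1-o(1)$, uniformly over patterns.

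A successful pick can be found by enumeration. Switching its items to $\one$ gives a profile whose items are all stable and whose gaps are at most $\hi m^{-3/2}$. With probability $1-O(m^{-1/2})$, all margins $\kappa_j(\lambda)$ exceed $2\hi m^{-3/2}$, and then this profile is a PNE by Lemma~\ref{lem:dev}. By Markov's inequality, w.h.p.\ at least half of the $2^{\lfloor c'm\rfloor}$ patterns succeed.

\emph{Proof of (ii.)} Say that $k$ \emph{avoids} $l$ on an item if $p^k\in[0.4a,0.6a]$, $w^k\le a/(10\hi)$, $C^k_l\le-0.8a$, and $|C^k_h|\le a/(10n)$ for $h\notin\{k,l\}$. In any $\lambda$-stable state with $\lambda\in\Lambda$, player $k$ then packs if and only if $l$ does not. W.h.p.\ there are $\Omega(m)$ items on which $1$ avoids $2$, $2$ avoids $3$, and $3$ avoids $1$. They have no stable state, so Proposition~\ref{pro:prices} excludes a PNE.

\emph{Proof of (iii.)} Call a player \emph{shy} on an item if its marginal profit is negative when its opponent packs. This has probability $q$, independently for the two players and of the weights. At zero prices, a player who is not shy packs, and a shy player packs if and only if its opponent does not. So the stable state is unique unless both are shy. In that case, give the item to the player with the smaller weight. This rule minimizes the total load among stable states, and the expected load per item of each player is $(1-q)/2+q^2/6=\beta^*/2$. If $\beta>\beta^*$, the resulting vector is w.h.p.\ a profile. Its gaps at zero prices vanish, so it is a PNE by \eqref{eq:id}.

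Now let $\beta<\beta^*$, fix a small constant $\eta>0$, and suppose $x$ is a PNE with prices $\lambda=\lambda(x)$. If both prices are at most $\eta$, then $E_j(\lambda)=E_j(\zero)$ whenever $\kappa_j(\zero)>\eta$. So all but $O(\eta m)$ items are stable at zero prices. The total load is then at least $(\beta^*-O(\eta))m>2b$, which is impossible. We may therefore assume $\lambda^1>\eta$. W.h.p.\ there are $\Omega(m)$ items on which $2$ avoids $1$, while $w^1\in[\alpha,2\alpha]$, $p^1<\eta\alpha$ and $C^1_2\ge1/2$. On these, stability also requires player $1$ to pack if and only if player $2$ does. They have no $\lambda$-stable state, contradicting Proposition~\ref{pro:prices}. \qed
\end{proof}

For $a=1$, the threshold is $\beta^*=37/48\approx0.771$. Among the solved two-player instances of \cite{DS} with distribution \emph{C}, the three with $\beta=0.8$ have a PNE and the three with $\beta=0.5$ have none. For $\beta=0.2$, three of the four instances still have a PNE, so the limit is not yet visible there at $m\le100$.

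\section{A Lower Bound for ZERO Regrets}
\label{sec:lower}
A deviation inequality commits to a whole strategy $y$. What $y$ gains on some items can be lost on items where the players coordinate differently from what $y$ anticipates.

\begin{example}
Take two players with non-binding capacities and all interactions equal to $-2$. Items $1,\dots,m-1$ have profit $1$, and item $m$ has profit $3$. In a PNE, each of the first $m-1$ items has exactly one packer and both players pack item $m$. Removing item $m$ from the second knapsack raises the welfare by $1$, and player $1$ still plays a best response. In the resulting profile $x$, a deviation $y$ of player $2$ gains $y_m-|\{j<m:y_j\ne x^2_j\}|$. Each of these $2^{m-1}$ profiles thus needs its own deviation inequality.
\end{example}

We prove that this effect is typical, that it leaves a linear error in the bound, and that it survives the problem-specific inequalities of \cite{DS}. Call $x$ \emph{swap-free} if there are no player $i$ and items $j,j'$ with
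\[
x^i_j=0,\qquad x^i_{j'}=1,\qquad w^i_j\le w^i_{j'},\qquad \pi^i_j(x_j)>\pi^i_{j'}(x_{j'}).
\]
A swap-free profile satisfies all the \emph{Strategic Dominance Inequalities} of \cite{DS}, including those conditioned on the opponents' choices. The \emph{Strategic Payoff Inequalities} require a negative marginal profit, so there are none when $a=0$.

\begin{theorem}
\label{thm:lower}
Let $a=0$. There is a constant $c>0$ such that w.h.p.\ the following holds. For every PNE $x^*$ and every set $\Phi$ of at most $e^{cm}$ deviation inequalities, some swap-free profile $x$ satisfies $\Phi$ and has $S(x)\ge S(x^*)+cm$.
\end{theorem}

The proof modifies $x^*$ on three scales, given by a small constant $\omega$. We gain welfare of order $\omega^2m$ while creating gaps of order only $\omega^3m$. We then hide these gaps from every fixed deviation by tossing coins on $\omega^{5/2}m$ flexible items.

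\begin{proof}
We assume the conclusions of Lemma~\ref{lem:vc} and Proposition~\ref{pro:prices}. All item counts below come from Lemma~\ref{lem:vc}. Let $\lambda=\lambda(x^*)\in\Lambda$, so that $0\le\sigma^i(x^*)\le n/\lo$. Define the \emph{surplus} $H(x)=\sum_{i,j}x^i_j\rho^i_j(x_j,\lambda)$. Then
\begin{equation}
S(x)=H(x)+\textstyle\sum_i\lambda^i(b-\sigma^i(x)).
\label{eq:surplus}
\end{equation}
We choose small positive constants $\eta$, $\zeta$, $\omega$, in this order, and take $m$ large last. Constants in $O(\cdot)$ do not depend on $\omega$. Let
\[
\eps=\zeta\omega^2,\qquad \tilde\lambda=\lambda-\eps\one,\qquad \theta^i(w)=\max\{\tilde\lambda^iw,\ \omega\},
\]
where $\omega$ is small enough that $\tilde\lambda\ge\lambda/2$. A state $s$ is \emph{$\theta$-stable} if $\pi^i(s)\ge\theta^i(w^i)$ for every packer $i$ and $\pi^i(s)\le\theta^i(w^i)$ for every non-packer $i$.

Suppose that all items of a vector $x$ are $\theta$-stable. Then $x$ is swap-free, because each $\theta^i$ is nondecreasing. Furthermore,
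\begin{equation}
\textstyle\sum_jg^i_j(x_j,\lambda)=O(\omega^3m)\qquad\text{for all }i.
\label{eq:smallregret}
\end{equation}
Indeed, a positive local regret requires the marginal profit to lie between $\theta^i(w^i)$ and $\lambda^iw^i$. If $\theta^i(w^i)=\tilde\lambda^iw^i$, both the regret and the margin are at most $\eps$, so these items contribute $O(\eps^2m)$. Otherwise $\theta^i(w^i)=\omega$ and $\lambda^iw^i\le2\omega$. The regret is then at most $\omega$, and the item is one of the $O(\omega^2m)$ with $p^i\le2\omega$ and $w^i\le2\omega/\lo$.

We now turn $x^*$ into a random vector $X$ whose items are all $\theta$-stable.

\smallskip\noindent\emph{Step 1: lowering the prices.}
Give a $\lambda$-stable state to each of the $O(m^{2/3})$ items that lack one. Then run the monotone procedure on every item, from its current state, with thresholds $\tilde\lambda^iw^i$. The procedure changes only items with $\kappa_j(\lambda)\le\eps$, of which there are $O(\eps m)$. It lowers no load. It lowers $H$ by at most $n\eps$ per item, since old packers lose nothing and new packers have reduced profit at least $-\eps$.

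By \eqref{eq:private}, for each $i$ there are at least $c_0\alpha\eps m/2$ items that are $i$-private with $\rho^i(\one,\lambda)\in(-\alpha\eps,0)$. Each moves from $\one-e_i$ to $\one$. This adds at least $\alpha$ to the load of $i$, and at least $1/2-\eps$ to $H$, because the opponents gain $C^k_i\ge1/2$. Hence there are constants $c_1,c_2>0$, independent of $\eta,\zeta,\omega$, such that Step~1 raises $H$ by at least $c_1\eps m$ and raises every load by an amount in $[c_1\eps m,c_2\eps m]$.

\smallskip\noindent\emph{Step 2: imposing the floor $\omega$.}
All items are now $\tilde\lambda$-stable. If one is not $\theta$-stable, some packer $i$ has $\tilde\lambda^iw^i\le\pi^i(s)<\omega$. So $p^i<\omega$ and $w^i<2\omega/\lo$, which holds for $O(\omega^2m)$ items. If $i$ is the only packer, switch the item to $\zero$. This state is $\theta$-stable, and the switch changes the loads and $H$ by $O(\omega)$. If another player $k$ packs, then also $C^i_k<\omega$. There are only $O(\omega^3m)$ such items, and we give them any $\theta$-stable state, using the monotone procedure from $\zero$. In total, Step~2 changes the loads and $H$ by $O(\omega^3m)$.

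\smallskip\noindent\emph{Step 3: tossing coins.}
Take a set $R$ of $\lfloor\omega^{5/2}m\rfloor$ flexible items. Give each the state $\zero$ or $\one$ by an independent fair coin. Both are $\theta$-stable, since $\gamma\le\theta^i(w^i)\le1/4$ on these items. This changes the loads and $H$ by $O(\omega^{5/2}m)$. For small $\omega$, the expected load of each player $k$ is now $b+d^k$, with $0\le d^k\le2c_2\eps m$.

\smallskip\noindent\emph{Step 4: removing the excess loads.}
For a player $k$, let $i$ be the next player in cyclic order. An item is \emph{$k$-removable} if
\begin{gather*}
\omega/2\le p^i\le\omega,\qquad w^i\le\alpha\omega,\qquad \eta/2\le C^i_k\le\eta,\qquad w^l\in[\alpha,2\alpha]\ \text{ for }l\ne i,\\
p^k\le\gamma,\qquad 0<p^k+C^k_i-\lambda^kw^k\le\eta,\qquad \textstyle p^l+\sum_hC^l_h<\gamma\ \text{ for }l\notin\{i,k\}.
\end{gather*}
Since $\lambda^kw^k-p^k\in[\gamma,1/4]$, for $\eta\le1/2$ this has probability $c_3\eta^2\omega^2$, where $c_3>0$ depends only on $n$ and $\beta$. Player $i$ is the only one with weight below $\alpha$. So these classes of items are disjoint from each other and from $R$.

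The only $\lambda$-stable state of a $k$-removable item is $e_i+e_k$. For $\omega\le\min\{\eta/2,\gamma\}$, this state is also $\tilde\lambda$-stable and $\theta$-stable, so it is the current state. Thanks to the floor, $\zero$ is $\theta$-stable too. Switching to $\zero$ lowers the load of $k$ by at least $\alpha$, the load of $i$ by at most $\alpha\omega$, and $H$ by at most $3\eta$.

For each $k$, switch $k$-removable items to $\zero$ until their weights $w^k$ first add up to more than $d^k+\omega^3m$. This takes at most $3c_2\eps m/\alpha$ items. Choose $\eta\le\alpha c_1/(36nc_2)$, so that $H$ loses at most $c_1\eps m/4$ overall. Then choose $\zeta\le\alpha c_3\eta^2/(6c_2)$, so that enough items are available. The side effect on the load of $i$ is $O(\omega\eps m)=O(\omega^3m)$. The resulting vector $X$ thus satisfies
\begin{equation}
\omega^3m\le\E\,\sigma^i(X)\le O(\omega^3m),\qquad H(X)\ge H(x^*)+\tfrac34c_1\eps m-O(\omega^{5/2}m).
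\label{eq:X}
\end{equation}

\smallskip\noindent\emph{Step 5: checking the inequalities.}
Probabilities now refer to the coins only. By Hoeffding's inequality, with probability $1-o(1)$ all slacks are within $\omega^3m$ of their means. On this event $X$ is a swap-free profile. By \eqref{eq:surplus}, \eqref{eq:smallregret} and \eqref{eq:X}, for small $\omega$ it has
\[
S(X)\ge S(x^*)+c_1\eps m/2\qquad\text{and}\qquad\Gamma^i(X,\lambda)=O(\omega^3m)<\gamma|R|/4\quad\text{for all }i.
\]
Consider the inequality of $\Phi$ given by a player $i$ and a feasible strategy $y$. By \eqref{eq:flex}, each $j\in R$ whose coin disagrees with $y_j$ contributes at least $\gamma$ to $\Gamma^i((y,X^{-i}),\lambda)$. Except with probability $e^{-|R|/8}$, there are at least $|R|/4$ such items, and then the inequality holds by \eqref{eq:id}. A union bound over $\Phi$ proves the theorem with $c=\min\{c_1\eps/2,\ \omega^{5/2}/16\}$. \qed
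\end{proof}

\begin{corollary}
Let $a=0$. W.h.p., \emph{ZERO Regrets} needs $e^{\Omega(m)}$ iterations to maximize the welfare over the PNEs. This holds for any rule that adds polynomially many deviation inequalities per iteration, even if all the strategic inequalities are present from the start. Moreover, w.h.p.\ the Price of Stability is $1+\Omega(1)$.
\end{corollary}
\begin{proof}
A best PNE $x^*$ exists by Theorem~\ref{thm:exist}. The algorithm stops only when the optimum of its master problem equals $S(x^*)$, so Theorem~\ref{thm:lower} applies. The Price of Stability is the ratio of the optimal welfare to $S(x^*)$, and $S(x^*)\le n^2m$. \qed
\end{proof}

\paragraph{Game-theoretical Interpretation.}
Conditioned on the slack event of Step~5, $X$ is a coarse correlated equilibrium \cite{MV} in which every fixed deviation loses $\Omega(m)$ in expectation. A player who sees the coins can improve its payoff, but a deviation inequality is written before they are tossed. The obstacle concerns the bound alone, so it persists if a heuristic supplies the best PNE in advance.

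\section{A Compact Formulation and its Algorithm}
\label{sec:alg}
The lower bound suggests using deviations that change a few items and leave the rest as they are. We show that few such deviations are needed. In this section $a\in[0,1]$ is arbitrary.

Let $G\subseteq\Lambda$ be a grid of $O(m^{2n})$ points such that every $\lambda\in\Lambda$ is within $m^{-2}$ of some $\mu\in G$ in each coordinate. Passing from $\lambda$ to $\mu$ changes reduced profits by at most $m^{-2}$, and the gaps of a profile by at most $2/m$.

\subsection{All Equilibria Have Small Gaps}
The bound of Lueker \cite{L82} does not apply directly, because the opponents choose the profits that a player faces. In a PNE, however, they have almost no freedom on private items.

Fix $\delta>0$, $\mu\in G$ and a player $i$. An $i$-private item is a \emph{plus item} if $\rho^i(\one,\mu)\in[\delta,2\delta]$, and a \emph{minus item} if $\rho^i(\one,\mu)\in[-2\delta,-\delta]$. Pair the $t$-th plus item with the $t$-th minus item, in index order. Let $d_t$ be the weight $w^i$ of the minus item less that of the plus item. Divide the pairs into consecutive \emph{kits} of $\ell$ pairs. A kit is \emph{good} if, for every $z\in[0,1]$, some subset of its values $d_t$ has its sum in $[z-1/m,z]$.

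\begin{lemma}
\label{lem:kits}
There are $\ell=\Theta(\log m)$ and $\delta=\Theta(\log m/m)$ such that w.h.p.\ every $\mu\in G$ and every player have at least $4n^2$ good kits.
\end{lemma}

\noindent The proof is in the appendix. We call an instance \emph{regular} if it has these kits and, when $a=0$, satisfies \eqref{eq:test}. Regularity holds w.h.p., and it can be tested in polynomial time by sorting the $2^\ell$ subset sums of each kit. Let
\[
\Delta=6\ell\delta+(\hi+3)/m=\Theta(\log^2m/m).
\]

\begin{proposition}
\label{pro:gap}
In a regular instance, every PNE $x$ admits $\mu\in G$ with $\Gamma^i(x,\mu)<\Delta$ for all $i$.
\end{proposition}
\begin{proof}
Let $\lambda=\lambda(x)\in\Lambda$, and let $\mu\in G$ be within $m^{-2}$ of it. It suffices to show $\Gamma^i(x,\lambda)\le6\ell\delta+\hi/m$. By \eqref{eq:id}, we only need a feasible strategy with such a gap against $x^{-i}$. Let $y$ be the greedy strategy. If $\lambda^i=0$, its gap is zero. Otherwise its slack $z$ lies in $[0,1]$.

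An opponent who leaves an $i$-private item unpacked incurs a local regret of at least $1/4$. By Proposition~\ref{pro:prices}, this happens on at most $4n(n-1)$ items in total. So all opponents pack all items of some good kit. On this kit, the reduced profits of $i$ at $\lambda$ have the same signs as at $\mu$, and absolute values at most $3\delta$. Hence $y$ packs its plus items and none of its minus items. Exchanging the two items of pair $t$ adds $d_t$ to the load and at most $6\delta$ to the local regrets. Since the kit is good, some set of exchanges leaves a slack in $[0,1/m]$. \qed
\end{proof}

\subsection{Price and Exchange Inequalities}
As in the lifted space of \cite{DS}, we linearize the products $x^i_jx^k_j$, so that payoffs are linear.

\paragraph{Price Inequalities.}
Dualizing a player's linear relaxation is standard in bilevel optimization (e.g., \cite{CCLW}). With continuous variables $\lambda\in\Lambda$ and $v\ge0$, we impose
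\begin{equation}
v^i_j\ge\pi^i_j(x_j)-\lambda^iw^i_j,\qquad \lambda^ib+\textstyle\sum_jv^i_j\le u^i(x)+\Delta\qquad\text{for all }i,j.
\label{eq:price}
\end{equation}
By \eqref{eq:gap}, a suitable $v$ exists if and only if $\Gamma^i(x,\lambda)\le\Delta$ for all $i$.

\paragraph{Exchange Inequalities.}
Fix a player $i$, a set $D$ of items, and states $(s_j)_{j\in D}$. If $i$ flips its decisions on $D$, its load changes by $W=\sum_{j\in D}(1-2s^i_j)w^i_j$ and its payoff by $\sum_{j\in D}(1-2s^i_j)\pi^i_j(s_j)$. When the latter is positive, we impose
\begin{equation}
\sigma^i(x)\le W+2m\textstyle\sum_{j\in D}\|x_j-s_j\|_1 .
\label{eq:exchange}
\end{equation}
This is linear in the binary vector $x$. It combines a relative deviation, as in \cite{KKL}, with an activation term, as in \cite{HLHM}. Every PNE satisfies it: if $x$ agrees with $s$ on $D$, the flip must not fit, and otherwise the right side is at least $m$. We call $D$ \emph{cheap} if $\sum_{j\in D}\kappa_j(\mu)\le4\Delta$ for some $\mu\in G$.

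\begin{theorem}
\label{thm:compact}
W.h.p., a profile is a PNE if and only if it satisfies \eqref{eq:price} for some $(\lambda,v)$ and satisfies all the inequalities \eqref{eq:exchange} with $D$ cheap. W.h.p., this system has polynomial size and can be built in polynomial time.
\end{theorem}
\begin{proof}
In a regular instance, every PNE satisfies the system by Proposition~\ref{pro:gap}. Conversely, if $x$ satisfies \eqref{eq:price}, its gaps are at most $\Delta+2/m\le2\Delta$ at some grid point. By Lemma~\ref{lem:dev}, a feasible and profitable deviation flips a cheap set. Feasibility gives $W\le\sigma^i(x)$, and \eqref{eq:exchange} gives the reverse inequality. So the deviation has load exactly $b$. Almost surely, no strategy has this load.

We count the inequalities as in \cite{GM,DF}. For fixed $\mu$, the margins of $r$ given items add up to at most $4\Delta$ with probability at most $(4n2^n\Delta)^r/r!$. Let $A=4n4^nm\Delta=O(\log^2m)$. The expected number of inequalities \eqref{eq:exchange} with $D$ cheap is at most
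\[
n|G|\sum_r\binom mr2^{nr}\frac{(4n2^n\Delta)^r}{r!}\le n|G|\sum_r\frac{A^r}{(r!)^2}\le n|G|e^{2\sqrt A}=m^{O(1)}.
\]
The same sum bounds the expected number of cheap sets with assigned states. Markov's inequality gives polynomial bounds w.h.p. Subsets of cheap sets are cheap, so backtracking lists them in time polynomial in $m$ and their number. \qed
\end{proof}

\subsection{Selecting an Equilibrium}
A compact formulation is still an integer program. To solve it, we split the PNEs into pieces on which dynamic programming applies. Let $f(x)=\sum_jf_j(x_j)$ be an objective that may depend on profits and interactions, but not on weights. Examples are $S$ and $-S$. We rank vectors by $f$ and break ties lexicographically.

The \emph{core} of $\mu\in G$ is $J(\mu)=\{j:\kappa_j(\mu)\le4\Delta\}$. Its expected size is $O(\log^2m)$. By a Chernoff bound, there is an integer $L=\Theta(\log^2m)$ such that w.h.p.\ all cores have at most $L$ items. Let $\xi$ assign states to the items of $J(\mu)$, with $\sum_{j\in J(\mu)}g^i_j(\xi_j,\mu)\le\Delta$ for all $i$. Let $W^i$ be the least load change among the profitable flips of subsets of $J(\mu)$ by player $i$, or $+\infty$ if there is none. Put $\tau^i=\min\{W^i,\Delta/\mu^i,m\}$, where $\Delta/0=+\infty$. If all $\tau^i$ are positive, we define the \emph{piece}
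\[
P(\mu,\xi)=\left\{x:\ \begin{array}{l}x_j=\xi_j\text{ for }j\in J(\mu),\quad x_j\in E_j(\mu)\text{ for }j\notin J(\mu),\\ 0\le\sigma^i(x)<\tau^i\text{ for all }i\end{array}\right\}.
\]

\begin{proposition}
\label{pro:pieces}
In a regular instance, the set of PNEs is the union of the pieces.
\end{proposition}
\begin{proof}
Let $x$ be a PNE, take $\mu$ from Proposition~\ref{pro:gap}, and let $\xi$ be the restriction of $x$ to $J(\mu)$. The bound on the gaps shows that $\xi$ is admissible, that all items outside the core are $\mu$-stable, and that $\mu^i\sigma^i(x)<\Delta$. No profitable flip fits, so $\sigma^i(x)<W^i$. Hence $x\in P(\mu,\xi)$. Conversely, a profile in $P(\mu,\xi)$ has gaps at most $2\Delta$ at $\mu$. By Lemma~\ref{lem:dev}, a feasible and profitable deviation would flip only core items, which $\sigma^i(x)<W^i$ rules out. \qed
\end{proof}

Let $\psi=4^{-(n+1)L}$. The \emph{enlargement} $P^+$ of a piece $P$ is obtained by relaxing its slack conditions to $-\psi\le\sigma^i(x)\le\tau^i+\psi$. The next lemma, proved in the appendix, adapts an argument of Beier and V\"ocking \cite{BV} to two-sided constraints and to feasible sets that depend on the weights.

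\begin{lemma}
\label{lem:round}
W.h.p., for every piece $P$, either $P^+$ is empty or its best vector lies in $P$.
\end{lemma}

Round the weights down to multiples of $\psi/m$, and let $\tilde\sigma^i$ be the resulting slacks. Let $\tilde P$ be obtained from $P$ by replacing its slack conditions with $0\le\tilde\sigma^i(x)\le\tau^i+\psi$. Since $\sigma^i\le\tilde\sigma^i\le\sigma^i+\psi$, we have $P\subseteq\tilde P\subseteq P^+$.

\begin{algorithm}[!ht]
\caption{Selection by Prices}\label{alg}
\KwData{A KPG instance and an objective $f$.}
\KwResult{A PNE maximizing $f$, or \texttt{no} PNE.}
\lIf{the instance is not regular}{\KwRet{the result of exhaustive search}}
\ForEach{piece $P$ with $\tilde P\ne\emptyset$}{
compute the best vector $\hat x$ of $\tilde P$ by dynamic programming\;
\lIf{$\hat x\in P$}{record $\hat x$}
\lElse{\KwRet{the result of exhaustive search}}}
\KwRet{the best recorded vector, or \texttt{no} PNE if there is none}
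\end{algorithm}

\begin{theorem}
\label{thm:alg}
Algorithm~\ref{alg} is always correct, and w.h.p.\ it runs in time $m^{O(\log m)}$. In particular, w.h.p.\ the PNEs of maximum and minimum welfare, if any, are computed within this time.
\end{theorem}
\begin{proof}
A recorded vector is the best of its piece, since $P\subseteq\tilde P$. Correctness thus follows from Proposition~\ref{pro:pieces}. W.h.p.\ the instance is regular and Lemma~\ref{lem:round} applies. As $P\subseteq\tilde P\subseteq P^+$, exhaustive search is then never called. W.h.p.\ there are at most $|G|2^{nL}$ pieces, and each $W^i$ is found among $2^L$ flips. The dynamic program stores the best partial vector for each prefix of the items and each vector of rounded loads. It has $O(m(m^2/\psi)^n)$ entries, and it also detects whether $\tilde P$ is empty. The total time is $m^{O(1)}2^{O(L)}=m^{O(\log m)}$. \qed
\end{proof}

\section{Concluding Remarks}
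\label{sec:end}
On random Knapsack Games with nonnegative interactions, exponentially many deviation inequalities are needed to obtain even a nearly tight welfare bound. On the same instances, polynomially many price and exchange inequalities are exact, and equilibrium selection takes quasi-polynomial time.

Our results are asymptotic, their constants are poor, and we make no claim about running times at $m=100$. They do not cover integer coefficients from a fixed range, nor distribution \emph{A} of \cite{DS}. We also do not know whether exact selection is possible in polynomial time w.h.p., since our algorithm enumerates the states of $\Theta(\log^2m)$ core items. On the practical side, the price inequalities have linear size. They are valid for every KPG with positive weights once $\lambda$ ranges over $\mathbb{R}^n_+$ and $\Delta$ is replaced by the largest marginal profit, so they could be tested in existing implementations.

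\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:kits}}
We use a theorem of Lueker \cite{L98}, in the form of \cite[Theorem~1]{dC}. There is an absolute constant $K_0$ with the following property. Let $\eps\in(0,1/3)$, and take at least $K_0\log(1/\eps)$ independent uniform variables in $[-1,1]$. Then, with probability at least $1-\eps$, every point of $[-1,1]$ is within $\eps$ of one of their subset sums.

Let $\eps=m^{-2n-1}$, $\ell=\lceil K_1\log m\rceil$ and $\delta=K_2\log m/m$, where we choose first $K_1$ and then $K_2$ large. Fix $\mu$ and $i$. By \eqref{eq:private}, the numbers of plus items and of minus items are binomial with mean $c_0K_2\log m$. By a Chernoff bound, there are $4n^2$ kits except with probability $O(\eps)$.

Condition on which items are plus and minus items. Their weights $w^i$ are independent and uniform in $[\alpha,2\alpha]$. So the $d_t$ are independent, with a triangular density that is at least $1/(2\alpha)$ on $[-\alpha/2,\alpha/2]$. Each $d_t$ can thus be generated by tossing a fair coin and, on heads, drawing it uniformly from $[-\alpha/2,\alpha/2]$. Except with probability $O(\eps)$, a given kit has at least $\ell/4$ heads. Split the corresponding values evenly into $Q=\lceil2/\alpha\rceil$ groups. By Lueker's theorem, except with probability $Q\eps$, each group approximates every point of $[-\alpha/2,\alpha/2]$ within $\eps$. Given $z\in[0,1]$, approximate $(z-\frac1{2m})/Q$ in each group. The total error is at most $Q\eps\le\frac1{2m}$, so the kit is good. A union bound over $\mu$, $i$ and the $4n^2$ kits gives a failure probability of $O(1/m)$. \qed

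\subsection*{Proof of Lemma~\ref{lem:round}}
\paragraph{A Bound on Shifts.}
Let $A\subseteq\mathbb{R}$ be finite, let $\tau\ge4^{-L}$, and let $I$ be an interval of length at most $1$. We claim that
\begin{equation}
\{t\in I:\ A+t\text{ misses }(0,\tau)\text{ and meets }[-\psi,\tau+\psi]\}\quad\text{has measure }O(4^L\psi).
\label{eq:shift}
\end{equation}
Suppose $A+t$ misses $(0,\tau)$ and meets $[-\psi,0]$. The largest $v\in A$ with $v+t\le0$ has $v+t\in[-\psi,0]$ and $A\cap(v,v+\tau)=\emptyset$. Points of $A$ with the latter property are at least $\tau$ apart, and the relevant ones lie in an interval of length $2$. So there are at most $1+2/\tau$ of them, and each accounts for a set of shifts of measure at most $\psi$. The case of $[\tau,\tau+\psi]$ is symmetric.

\paragraph{Three Typical Events.}
First, w.h.p.\ all cores have at most $L$ items.

Second, w.h.p.\ all pieces have $\tau^i\ge4^{-L}$. Only $W^i$ needs attention, and it is a positive signed sum of core weights. Fix $\mu$, $i$ and an item $j$, and condition on all other items. If $|J(\mu)\setminus\{j\}|\le L$, this set has at most $3^L$ signed subset sums. The weight $w^i_j$ is within $4^{-L}$ of one of them with probability at most $2(3/4)^L$. Since $L=\Theta(\log^2m)$, a union bound over $\mu,i,j$ applies.

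Third, w.h.p.\ some item $h$ is \emph{safe}, meaning that $p^k_h\ge1/2$, $w^k_h\le2\alpha$ and $C^k_{l,h}\ge0$ for all $k$ and $l\ne k$. A safe item belongs to no core, and its only stable state is $\one$.

\paragraph{Bounding the Failures.}
Assume these three events. Suppose the best vector $x^\circ$ of $P^+$ is not in $P=P(\mu,\xi)$, so that $\sigma^i(x^\circ)\notin[0,\tau^i)$ for some $i$. Let $T$ be the set of vectors that satisfy all the conditions of $P^+$ except possibly the one on $\sigma^i$. Let $P'=\{x\in T:\sigma^i(x)\in[0,\tau^i)\}$. In each of two cases, we move the instance along a line and bound the measure of the failures on that line. The ranking of the vectors stays fixed, as it does not depend on the weights.

\emph{Case 1: $P'=\emptyset$.} Fix $\mu,i,h$, and vary $w^i_h$ over $[0,2\alpha]$ with all other coefficients fixed and $h$ safe. The core, the admissible $\xi$, the values $\tau^k$ and the sets $T$ do not change. The slacks $\sigma^i$ of all vectors of $T$ shift together at unit speed. At a failure they miss $(0,\tau^i)$ and meet $[-\psi,\tau^i+\psi]$. By \eqref{eq:shift}, this has measure $O(4^L\psi)$ for each $\xi$.

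\emph{Case 2: $P'\ne\emptyset$.} Let $y$ be the best vector of $P'$. Since $\sigma^i(y)\neq\sigma^i(x^\circ)$, player $i$ acts differently in $y$ and $x^\circ$ on some item $j$. Necessarily $j\notin J(\mu)$ and $j\ne h$. Let $e=y^i_j$. Fix $\mu,i,j,h,e$, and consider the line
\[
(w^i_j,\ w^i_h)\mapsto(w^i_j+t,\ w^i_h-et),
\]
with all other coefficients fixed. The part of this line on which $h$ is safe and $j\notin J(\mu)$ is a union of at most $2^n$ intervals on which $E_j(\mu)$ is constant. On each of them, the core, the admissible $\xi$, the values $\tau^k$ and the sets $T$ are constant too.

Every vector of $T$ has $x^i_h=1$. So $\sigma^i(x)$ is constant along the line if $x^i_j=e$, and it changes by $(2e-1)t$ otherwise. Hence the best vector $\bar y$ of $P'$ among those with $x^i_j=e$ is the same throughout the interval. So is the set $T'$ of the vectors of $T$ that have $x^i_j\ne e$ and rank above $\bar y$. At a failure we have $y=\bar y$ and $x^\circ\in T'$, while no vector of $T'$ lies in $P'$. The slacks of $T'$ therefore miss $(0,\tau^i)$ and meet $[-\psi,\tau^i+\psi]$. Again, \eqref{eq:shift} gives measure $O(4^L\psi)$ for each interval and each $\xi$.

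The change of variables $(w^i_j,w^i_h)\mapsto(w^i_j,w^i_h+ew^i_j)$ preserves area, and its second coordinate, which indexes the lines, ranges within $[0,2]$. By Fubini's theorem, the bounds on lines give bounds on probabilities, up to a factor $2$. There are $O(m^{2n+2})$ choices of $(\mu,i,j,h,e)$, and at most $2^{nL}$ choices of $\xi$ on each line under consideration. The probability that the three events hold and some piece fails is thus
\[
O\big(m^{2n+2}\,2^{nL}\,4^L\psi\big)=O\big(m^{2n+2}\,2^{-nL}\big)=o(1).
\]
This proves the lemma. \qed

\end{document}
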